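\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Sym}{{\tt Sym}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Permutation codes with prescribed distances]{Growth rates of permutation codes with prescribed distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every set $D$ of Hamming distances, we determine the maximum size $M(n,D)$ of a permutation code of length $n$ up to a factor $(n!)^{o(1)}$. The answer is $\ell!$, where $\ell$ is the length of the longest run of consecutive multiples of an integer inside $D$. We then compare this with the standard upper bounds. The semidefinite program of Bogaerts and Dukes, as they formulate it, improves on the Delsarte bound by a factor of at most $100^n$. For a random $D$ of fixed density $0<p<1$, with high probability both bounds equal $(n!)^{1/2+o(1)}$ and the product of the distances is $(n!)^{p+o(1)}$, while $M(n,D)=(n!)^{o(1)}$.
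\end{abstract}

\maketitle

\section{Introduction and notation}

The \emph{Hamming distance} $d_H(\phi,\psi)$ of two permutations in $\Sym(n)$ is the number of points of $[n]=\{1,\dots,n\}$ at which they differ. Given $D\subseteq[n]$, write $M(n,D)$ for the largest size of a subset of $\Sym(n)$ whose nonzero distances all lie in $D$.

Bogaerts and Dukes \cite{BD} tabulate three quantities for $n=6,7$ and every $D$. These are their semidefinite programming bound $M_{SDP}$, the Delsarte bound $M_{LP}$ studied by Tarnanen \cite{T}, and the product $\prod_{d\in D}d$. The product bounds every code which is a group \cite{Bl}, and it satisfies $M(n,D)\le\prod_{d\in D}d$ for at least one of any two complementary distance sets. The tables invite a question: how large is $M(n,D)$ for an arbitrary $D$ as $n$ grows, and which of the three columns follows it?

We answer this on the scale of powers of $n!$. Let $\ell(D)$ be the largest $\ell$ such that $D$ contains $ag,(a+1)g,\dots,(a+\ell-1)g$ for some positive integers $a$ and $g$.

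\begin{thm}\label{main}
For every $\delta>0$, all $n\ge n_0(\delta)$ and all $D\subseteq[n]$,
$$\ell(D)!\ \le\ M(n,D)\ \le\ \ell(D)!\,(n!)^{\delta}.$$
\end{thm}

In general, none of the three columns has this growth. The programs in the next statement are written out in Section~\ref{sec-sdp}.

\begin{thm}\label{bounds}
{\rm(a)} For $n\ge3$ and every $D$, we have $100^{-n}M_{LP}\le M_{SDP}\le M_{LP}$.

{\rm(b)} Fix $0<p<1$, and let $D$ contain each element of $[n]$ independently with probability $p$. With probability tending to $1$, both $M_{LP}$ and $M_{SDP}$ equal $(n!)^{1/2+o(1)}$. The same estimate holds if $D$ consists of the elements of $[n]$ in a fixed nonempty proper set of residue classes modulo a fixed integer.
\end{thm}

Table~\ref{rates} gives some examples.

\begin{table}[h]
$$\begin{array}{|l|c|c|c|c|}
\hline
D & M(n,D) & M_{SDP} & M_{LP} & \prod_{d\in D}d\\
\hline
\text{multiples of }g & 1/g & 1/2 & 1/2 & 1/g\\
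\text{non-multiples of }g & 0 & 1/2 & 1/2 & 1-1/g\\
\text{random, of density }p & 0 & 1/2 & 1/2 & p\\
\hline
\end{array}$$
\caption{Limiting exponents of $n!$, for fixed $g\ge2$ and $0<p<1$.}
\label{rates}
\end{table}

For general $D$, the polynomial method gives $M(n,D)\le 2^nn^{|D|}$; see Delsarte \cite{Del} and Cameron, Deza and Frankl \cite{CDF}. On our scale this equals the product of the distances. Sharper results concern special sets $D$, such as initial intervals \cite{KKLS} and even numbers of agreements \cite{BDM}. Keevash and Long \cite{KL} showed that forbidding one distance between $\epsilon n$ and $(1-\epsilon)n$ saves some power of $n!$, and their theorem for codes is the one substantial result that we quote. For binary codes whose distances form a fixed arithmetic progression, the special role of consecutive multiples was found by Dong, Gao, Liu, Ouyang and Zhou \cite{DGLOZ}. Part (b) contrasts with the Johnson scheme with fixed block size, where the exponent of the Lov\'asz number is simply the number of allowed distances \cite{Linz}.

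A permutation is an $n$-subset of a set of $n^2$ cells, so our problem belongs to the theory of restricted intersections of Deza, Erd\H{o}s and Frankl \cite{DEF}; see \cite{KT} for recent work. Its main structural tool is F\"uredi's delta-system lemma \cite{Fu}. For $n$-sets this lemma necessarily loses a doubly exponential factor, and the efficient variant of Janzer, Jin, Sudakov and Wu \cite{JJSW} still loses $2^{n^2}$. Such losses are harmless when the ground set tends to infinity first, but they exceed $n!$. We prove the following statement, in which the ground set may be as small as $n^{1+\delta}$.

\begin{thm}\label{sets}
Let $\delta>0$, $n\ge n_0(\delta)$ and $q\ge n^\delta$. Let $\F$ be a family of $k$-subsets of a set of at most $nq$ points, where $k\le n$. If $|A\setminus A'|\in D$ for all distinct $A,A'\in\F$, then $|\F|\le q^{\ell(D)+\delta n}$.
\end{thm}

Section~\ref{sec-closed} replaces the kernels of sunflowers by an approximate notion which costs only $2^{O(n)}$. Section~\ref{sec-hyp} gives a local description of these approximate kernels. Exact distances are recovered modulo a fixed integer in Section~\ref{sec-mod}, and over the integers in Section~\ref{sec-exact}. The pieces are assembled in Section~\ref{sec-proof}. Section~\ref{sec-sdp} is independent of the others.

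In Sections~\ref{sec-closed}--\ref{sec-proof} we fix $0<\delta<1/100$, and assume $q\ge n^\delta$ and $|\Omega|\le nq$. A \emph{family} $\F$ consists of subsets of $\Omega$ of a common size $k\le n$. We put $d(A,A')=|A\setminus A'|$, and $D(\F)$ is the set of nonzero distances in $\F$. Logarithms and entropies are to base $q$, so $2^{O(n)}=q^{o(n)}$. Statements about fixed parameters are asserted for all sufficiently large $n$, uniformly in $q$ and $\F$. A \emph{$\nu$-random} subset contains each element independently with probability $\nu$.

\section{Closed sets}\label{sec-closed}

Since $(1+1/r)^{nr}\le e^n$, we have for $r\ge1$ that
\begin{equation}\label{count}
\text{a set of size at most $nr$ has at most $r^se^n$ subsets of size at most $s$.}
\end{equation}
Our first lemma allows distances to be added.

\begin{lemma}\label{add}
Any weighted collection of ordered pairs $(A',A'')$ of members of $\F$ has a subcollection, with at least $9^{-n}$ of the weight, in which any two pairs satisfy
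$$d(A_1',A_2'')=d(A_1',A_1'')+|X_1\setminus X_2|,\qquad\text{where } X_i=A_i'\cap A_i''.$$
\end{lemma}

\begin{proof}
Colour $\Omega$ randomly with $0,1,2$. Keep a pair if $A'\cap A''$, $A'\setminus A''$ and $A''\setminus A'$ receive only the colours $0$, $1$ and $2$, respectively. This has probability at least $9^{-n}$. For two pairs that are kept, $A_1'\cap A_2''=X_1\cap X_2$.
\end{proof}

Let $\F(S)$ be the set of members containing $S$, and put
$$p(S)=|\F(S)|/|\F|,\qquad h(S)=-\log p(S).$$
Then $h$ is monotone, $h(A)=\log|\F|$ for $A\in\F$, and $\sum_{S\supseteq X}p(S)\le2^np(X)$ for every $X$. Put $\eta=3/\ln q=o(1)$, so that $q^{\eta n}=e^{3n}$.

Fix $\xi>0$. The \emph{defect} of $T\subseteq A$ in the member $A$ is
$$\max_{T\subseteq T'\subseteq A}\ \bigl(h(T)-h(T')+\xi|T'\setminus T|\bigr).$$
We say $T$ is \emph{closed} in $A$ if its defect is at most $\sqrt\eta\,n$. This is an approximate form of the spread links used by Kupavskii and Zakharov \cite{KZ}. Call $A$ \emph{typical} if, for all $S,T\subseteq A$,
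\begin{enumerate}
\item[(T1)] $h(S\cup T)+h(S\cap T)\le h(S)+h(T)+\eta n$;
\item[(T2)] $h(S)\le|S|+\eta n$;
\item[(T3)] if $T$ is closed in $A$, then it is closed in at least $q^{-\eta n}|\F(T)|$ members.
\end{enumerate}

\begin{lemma}
At least half of the members of $\F$ are typical.
\end{lemma}

\begin{proof}
Let $A$ be uniform in $\F$. Grouping the pairs $S,T$ by $X=S\cap T$ gives
$$\E\sum_{S,T\subseteq A}\frac{p(S)p(T)}{p(S\cap T)p(S\cup T)}\le\sum_X4^np(X)\le8^n.$$
Also $\E\sum_{S\subseteq A}q^{-|S|}/p(S)\le\sum_{S\subseteq\Omega}q^{-|S|}\le e^n$. By Markov's inequality, (T1) and (T2) fail with probability $o(1)$. The number of members violating (T3) is at most $\sum_Te^{-3n}|\F(T)|\le2^ne^{-3n}|\F|$.
\end{proof}

\begin{lemma}\label{meet}
In a typical member $A$, the intersection of a bounded number of sets of defect zero is closed.
\end{lemma}

\begin{proof}
Put $f(S)=h(S)-\xi|S|$. If $T$ has defect zero and $S\subseteq A$, then (T1) gives
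$$f(S\cap T)\le f(S)+f(T)-f(S\cup T)+\eta n\le f(S)+\eta n.$$
Apply this $r$ times, starting from any superset $S$ of an intersection of $r$ such sets. The intersection has defect at most $r\eta n$.
\end{proof}

\begin{lemma}\label{petals}
Fix $\tau>0$. Let $T$ be closed in a typical member $A$, with $|A\setminus T|>\tau n$. Then $\F(T)$ has a subfamily of size at least $q^{\xi\tau n/2}$ in which distinct members share at most $|T|+\tau n$ points.
\end{lemma}

\begin{proof}
Suppose $T$ is closed in $A'$. At most $2^nq^{-\xi\tau n+\sqrt\eta\,n}|\F(T)|$ members of $\F(T)$, among them $A'$ itself, meet $A'$ in more than $|T|+\tau n$ points. Now choose greedily from the members supplied by (T3).
\end{proof}

\section{Distances modulo a fixed integer}\label{sec-mod}

For a prime power $w$, the next result follows from the method of Frankl and Wilson \cite{FW}. That method does not extend to composite moduli \cite{Gr}, and we need all of them.

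\begin{prop}\label{modular}
Fix an integer $w\ge1$ and $\alpha>0$. Every family with at least $q^{\alpha n}$ members has a nonzero distance divisible by $w$.
\end{prop}

\begin{proof}
We use induction on $w$, the case $w=1$ being trivial. Call $R\subseteq\mathbb Z_w$ \emph{thick} if, for some $\alpha>0$ and arbitrarily large $n$, there are families of size at least $q^{\alpha n}$ whose nonzero distances all lie in $R$ modulo $w$. If the claim fails, there is a minimal thick set $R$ with $0\notin R$. Let $\F$ and $\alpha$ witness this. By minimality, for each fixed $\alpha'>0$, every subfamily of size at least $q^{\alpha'n}$ realizes every residue in $R$.

Choose $S$ to maximize $|\F(S)|q^{\alpha|S|/2}$, and replace $\F$ by $\{A\setminus S:A\in\F(S)\}$. Now $|\F|\ge q^{\alpha n/2}$, and $h(T)\ge\alpha|T|/2$ for every $T$. By (\ref{count}), $k\ge\alpha n/2-o(n)$.

Take $\xi=\alpha/4$ and $L=\lceil32/\alpha^2\rceil$. Split each typical $A$ into $L$ nearly equal parts. Let $T_i(A)$ minimize $h(T)-\xi|T|$ among the subsets of $A$ containing the $i$th part. By (T2), $\alpha|T_i(A)|/4\le n/L+o(n)$. For $\emptyset\ne I\subseteq[L]$, the set $T_I(A)=\bigcap_{i\in I}T_i(A)$ is therefore closed and omits more than $\alpha n/4$ points of $A$.

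By a random choice, there are $\Omega_1,\dots,\Omega_L\subseteq\Omega$ and a family $\G$ of at least $2^{-Ln-1}|\F|$ typical members for which $T_i(A)=A\cap\Omega_i$ for all $i$. Write $d_I(A_1,A_2)=|T_I(A_1)\setminus T_I(A_2)|$. On $\G$, inclusion--exclusion gives
\begin{equation}\label{incl}
d=\sum_I(-1)^{|I|+1}d_I.
\end{equation}

Put $\mu=\alpha/(2^{L+3}w)$. Suppose some $d_I$ takes a nonzero residue on $\G$ but avoids it on a subfamily of relative size at least $q^{-\mu n}$. Then replace $\G$ by that subfamily. This can happen at most $2^Lw$ times, so the final $\G$ has two distinct members. Their distance is nonzero modulo $w$. By (\ref{incl}) there are $I$ and $r\not\equiv0$ such that $d_I$ takes the residue $r$ on $\G$, and hence on every subfamily of relative size at least $q^{-\mu n}$.

Let $s\in R$. For each $A\in\G$, Lemma~\ref{petals} and the minimality of $R$ give $A',A''\in\F$ with $d(A',A'')\equiv s$ and $A'\cap A''=T_I(A)\sqcup C$, where $|C|\le\mu n/2$. By (\ref{count}), there is a subfamily of relative size $q^{-\mu n/2-o(n)}$ on which $C$ is constant and the conclusion of Lemma~\ref{add} holds. It contains $A_1,A_2$ with $d_I(A_1,A_2)\equiv r$. Then $d(A_1',A_2'')$ is positive and congruent to $s+r$.

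Thus $R+r=R$, and $R$ is a union of cosets of $g\mathbb Z_w$, where $g=\gcd(r,w)<w$. By induction, $R$ meets $g\mathbb Z_w$. Hence $0\in R$, a contradiction.
\end{proof}

\begin{corollary}\label{complete}
Fix $\xi,\tau>0$ and $w\ge1$. If $T$ is closed in a typical member, then there are $A',A''\in\F$, possibly equal, such that
$$T\subseteq A'\cap A'',\qquad|A'\cap A''|\le|T|+\tau n,\qquad w\mid d(A',A'').$$
\end{corollary}

\begin{proof}
If $k-|T|\le\tau n$, take $A'=A''$ containing $T$. Otherwise apply Proposition~\ref{modular} to the subfamily in Lemma~\ref{petals}.
\end{proof}

\section{A sparse hypergraph of dependencies}\label{sec-hyp}

We now show that many closed sets are governed by a hypergraph of bounded average degree. The idea of intersecting kernels which each omit little of a spanning set goes back to Frankl and F\"uredi \cite{FF}. Here $h$ is controlled only up to $o(n)$, so we cannot omit one point at a time. Instead we omit sparse random sets, and recover the effect of single points from the following lemma. It is a variant of the Friedgut--Kalai--Naor theorem \cite{FKN} for rare events; compare \cite{Fil}.

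\begin{lemma}\label{boolean}
Let $N',N''$ be independent $\nu'$-random subsets of a finite set $B$, so that $N=N'\cup N''$ is $\nu$-random, and suppose $0<\nu\le1/2$. Let $f$ be a zero-one function with $g=\E f(N)\le1/40$, and let $f'$ be any real function. Then some $C\subseteq B$ has $\nu|C|\le8g$ and
$$\E\bigl(f(N)-|N\cap C|\bigr)^2=O\Bigl(g^2+\E\bigl(f(N)-f'(N')-f'(N'')\bigr)^2\Bigr),$$
with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $W_j$ be the weight of $f$ in degree $j$ of its $\nu$-biased Fourier expansion. The variance of $\E[f\mid N']$ is $\sum_{j\ge1}\rho^jW_j$, where $\rho=(1-\nu')/(2-\nu')\le1/2$. Projecting $f$ onto sums of a function of $N'$ and a function of $N''$ shows that
$$\E\bigl(f(N)-f'(N')-f'(N'')\bigr)^2\ge\sum_{j\ge1}(1-2\rho^j)W_j\ge\frac12\sum_{j\ge2}W_j.$$
Let $x_b$ indicate $b\in N$, and let $\Lambda=\sum_ba_b(x_b-\nu)$ be the part of $f$ of degree one. It suffices to obtain an error $O(\sigma)$, where
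$$\sigma=\E(f-\Lambda)^2=g^2+\sum_{j\ge2}W_j\le g.$$

Write $\|a\|$ for the distance from $a$ to the nearest integer. Since $f$ is integer valued, $|\E e^{2\pi i\Lambda}|\ge1-2\pi^2\sigma\ge1/2$. On the other hand,
$$|\E e^{2\pi i\Lambda}|^2=\prod_b\bigl(1-4\nu(1-\nu)\sin^2\pi a_b\bigr)\le\exp\Bigl(-16\nu(1-\nu)\sum_b\|a_b\|^2\Bigr).$$
So $\nu(1-\nu)\sum_b\|a_b\|^2=O(\sigma)$.

We have $a_b=\E[f\mid b\in N]-\E[f\mid b\notin N]\in[-2g,1]$. Put $C=\{b:a_b\ge1/2\}$, so that $|a_b-\mathbf 1_C(b)|=\|a_b\|$. From $W_1\le g$ we get $\nu|C|\le8g$. Finally,
$$\E(|N\cap C|-\Lambda)^2=\nu^2|C|^2+\nu(1-\nu)\sum_b\|a_b\|^2=O(\sigma).\qedhere$$
\end{proof}

Given sets $C_e\subseteq B$ indexed by $e\in E$, we write
$$T(J)=\{e\in E:C_e\subseteq J\}\qquad\text{for }J\subseteq B.$$

\begin{prop}\label{structure}
For each $0<\tau<1/2$ there is $\xi>0$ such that every typical member $A$ admits sets $B\subseteq E\subseteq A$, sets $C_e\subseteq B$ for $e\in E$, and a number $0<\nu<\tau$ with the following properties.

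{\rm(i)} $|B|\ge\log|\F|-3\delta n$, $\ \sum_e|C_e|\le40n/\delta$, and $C_b=\{b\}$ for $b\in B$.

{\rm(ii)} Let $N_1,N_2,\dots$ be independent $\nu$-random subsets of $B$, and put $J_i=B\setminus(N_1\cup\dots\cup N_i)$. With probability at least $1-\tau$, there are sets $T_0\supseteq T_1\supseteq\cdots$ such that, whenever $(1-\nu)^i\ge\tau$, the set $T_i$ is closed in $A$,
$$|T_i\,\triangle\,T(J_i)|\le\tau n,\qquad|T_i\setminus T_{i+1}|\le\tau n,$$
and
\begin{equation}\label{fresh}
h(P\cup S)\ge h(P)+\delta|S|-2\tau n\quad\text{for all }P\subseteq T(J_i),\ S\subseteq B\setminus J_i.
\end{equation}
\end{prop}

\begin{proof}
Choose a large integer $L\ge40$ in terms of $\delta$ and $\tau$, then a small $s_0>0$, and then a small $\xi$. Implied constants in $O(\cdot)$ are absolute.

\emph{Closures.} For integers $a\ge0$, put $\epsilon_a=\xi(1+2^{-a})$. Let $\cl_a(S)$ be a set $T$ minimizing $h(T)-\epsilon_a|T|$ subject to $S\subseteq T\subseteq A$. It has defect zero, and $h(\cl_a(S))\le h(S)+2\xi n$. For bounded $a$ we have
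\begin{equation}\label{mono}
|\cl_a(S)\setminus\cl_{a'}(S')|=o(n)\qquad\text{if }S\subseteq S'\text{ and }a>a'.
\end{equation}
To see this, call the two sets $T$ and $T'$. Their minimality and (T1) give
$$\epsilon_{a'}|T\setminus T'|\le h(T\cup T')-h(T')\le h(T)-h(T\cap T')+\eta n\le\epsilon_a|T\setminus T'|+\eta n.$$

\emph{The sets $B$ and $E$.} Let $B_0\subseteq A$ maximize $h(B_0)-\delta|B_0|$. Then $h(B_0)\ge\log|\F|-\delta n$, and $h(B_0)-h(B_0\setminus S)\ge\delta|S|$ for $S\subseteq B_0$. Next choose $a\ge0$ and $B\subseteq B_0$ to minimize
$$|\cl_a(B)|+|B_0\setminus B|/\delta+a\xi n,$$
and put $E=\cl_a(B)$. The minimum is at most $n$, so $a\le1/\xi$ and $|B_0\setminus B|\le\delta n$. With (T2), this gives the bound on $|B|$.

For $0\le j\le L$ and $N\subseteq B$, let $K_j(N)=\cl_{a+L+1-j}(B\setminus N)$. The choice of $(a,B)$ and (\ref{mono}) give
\begin{equation}\label{lip}
|E\setminus K_j(N)|\le|N|/\delta+(L+2)\xi n.
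\end{equation}
Let $V\subseteq K=K_j(N)$ and $S\subseteq N$. Two applications of (T1) yield
\begin{align}
h(V\cup S)-h(V)&\ge h(K\cup S)-h(K)-\eta n\notag\\
&\ge h((B\setminus N)\cup S)-h(B\setminus N)-2\xi n-\eta n\notag\\
&\ge\delta|S|-3\xi n.\label{gain}
\end{align}
Taking $V=K$ and $S=K\cap N$ shows that $|K_j(N)\cap N|\le3\xi n/\delta$.

\emph{The hypergraph.} Put $s_j=s_0/2^j$ and $\nu_j=1-e^{-s_j}$. The union of two independent $\nu_{j+1}$-random sets is $\nu_j$-random. For $e\in E\setminus B$, let $f_{j,e}(N)$ indicate $e\notin K_j(N)$, and let $g_j(e)$ be its mean for a $\nu_j$-random $N$. By (\ref{lip}), $\sum_eg_j(e)\le2s_jn/\delta$. Call $e$ \emph{exceptional} if $g_j(e)>1/L$ for some $j$. There are at most $4Ls_0n/\delta\le\tau n/2$ exceptional points. Let $\sum'$ denote summation over the other points of $E\setminus B$.

The numbers $u_j=\sum'g_j(e)/(s_jn)$ lie in $[0,2/\delta]$, so $u_j-u_{j+1}\le2/(\delta L)$ for some $j<L$. Fix this $j$, and put $\nu=\nu_j$. Let $N',N''$ be independent and $\nu_{j+1}$-random, with union $N$. Abbreviate $f=f_{j,e}(N)$, $f'=f_{j+1,e}(N')$ and $f''=f_{j+1,e}(N'')$. For zero-one values,
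$$(f-f'-f'')^2=(f-f'-f'')+2f'f''+2(1-f)(f'+f'').$$
Apply $\sum'\E$ to this identity. The first term gives $s_jn(u_j-u_{j+1})$. The second gives at most $(2/L)\sum'g_{j+1}(e)$. The third gives $o(n)$, by (\ref{mono}). The total is thus $O(\nu n/(\delta L))$, and so is $\sum'g_j(e)^2$.

Let $C_e$ be the set supplied by Lemma~\ref{boolean} for $f_{j,e}$. For exceptional $e$ put $C_e=\emptyset$, and for $b\in B$ put $C_b=\{b\}$. Then $\sum_e|C_e|\le n+16s_jn/(\delta\nu)\le40n/\delta$, which completes (i). Moreover, $E\cap K_j(N)$ and $T(B\setminus N)$ differ in an expected number $O(\nu n/(\delta L))$ of nonexceptional points.

\emph{The chain.} Put $T_i=E\cap K_j(N_1)\cap\dots\cap K_j(N_i)$. The relevant $i$ are at most $\nu^{-1}\ln(1/\tau)$, a bound independent of $n$ and $\xi$. So the $T_i$ are closed by Lemma~\ref{meet}. Since $T(J_i)$ is the intersection of the sets $T(B\setminus N_l)$ for $l\le i$, the expected number of nonexceptional points in some $T_i\,\triangle\,T(J_i)$ is $O(n\ln(1/\tau)/(\delta L))\le\tau^2n/4$. With probability at least $1-\tau/2$, all these differences therefore have size at most $\tau n$. With probability $1-o(1)$, every relevant $N_{i+1}$ has size at most $2\nu n$, and then (\ref{lip}) gives $|T_i\setminus T_{i+1}|\le\tau n$.

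For (\ref{fresh}), put $S_l=(S\cap N_l)\setminus(N_1\cup\dots\cup N_{l-1})$. Add $S_i,S_{i-1},\dots,S_1$ in this order to $P\cap T_i$. Just before $S_l$ is added, the current set lies in $K_j(N_l)$. Hence (\ref{gain}) gives $h(P\cup S)\ge h(P\cap T_i)+\delta|S|-3i\xi n$. Finally, $h(P)\le h(P\cap T_i)+\tau n+2\eta n$ by (T1) and (T2).
\end{proof}

\section{Realizing an exact distance}\label{sec-exact}

We use the case $\epsilon=1/4$ of \cite[Theorem 3]{KL}.

\begin{thm}[Keevash and Long]\label{kl}
There is an absolute constant $0<\lambda\le1$ such that, for integers $r\ge3$ and $m/4<j<3m/4$, any subset of $[r]^m$ with more than $r^{(1-\lambda)m}$ words has two words at Hamming distance $j$.
\end{thm}

The next proposition finds such a dense code inside $\F$, with small disjoint sets playing the part of symbols.

\begin{prop}\label{exact}
Given $w\ge1$ and $0<c<1$, there is $\theta>0$ such that the following holds for all sufficiently small fixed $\gamma>0$ and all fixed $\beta>0$. Put
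$$t=\lfloor\beta n\rfloor,\qquad m=\lfloor\gamma t\rfloor,\qquad m'=\lfloor m/(4w^2)\rfloor.$$
Let $A\in\F$ be random, taking no value with probability above $2^n/|\F|$. Let $P\subseteq A$ be random, and let $y_1,\dots,y_t$ be random disjoint $w$-subsets of $A\setminus P$ which are exchangeable given $P$. Put $Y=y_1\cup\dots\cup y_m$. Suppose that, on an event $\cE$ of probability at least $c$, there are points $b_i\in y_i$ with
\begin{equation}\label{hyp}
h(P\cup S)\ge h(P)+\delta|S|-2m\quad\text{for all }S\subseteq\{b_1,\dots,b_t\}.
\end{equation}
Then there is $w'\in[w]$ with the following property. An integer $d$ belongs to $D(\F)$ provided that each outcome in $\cE$ can be assigned $A',A''\in\F$, with intersection $X$, such that
\begin{equation}\label{near}
|X\setminus(P\cup Y)|\le\theta m,\qquad|Y\setminus X|\le\theta m,
\end{equation}
and $d-d(A',A'')=jw'$ for some integer $j\in[m'/3,2m'/3]$.
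\end{prop}

\begin{proof}
We call the $y_i$ \emph{pieces}. For $0\le a\le w$ put $\epsilon_a=\frac\delta2(\frac\lambda{4w})^a$, and let
$$\theta=\frac{\lambda\epsilon_w}{40w^2},\qquad c_1=\frac c{2w^2},\qquad L=\Bigl\lceil\frac{4w}{\delta\theta c_1}\Bigr\rceil.$$
Assume that $\gamma(2+2wL/\delta)<\delta c/40$.

\emph{Near independence.} This step is the pinning argument of \cite{Mo,RT}. Let $H_i$ be the entropy of one piece given $P$ and $i$ other pieces. It is nonincreasing in $i$, and it lies in $[0,2w/\delta]$ since $nq\le q^{2/\delta}$. Choose $i_0\in\{0,m,\dots,(L-1)m\}$ with $H_{i_0}-H_{i_0+m}\le2w/(\delta L)$. Put $Z=(P,y_{m+1},\dots,y_{m+i_0})$, and let $\pi_Z$ be the law of $y_1$ given $Z$.

Let $\mathbb P$ be the law of $(Z,y_1,\dots,y_m)$. Let $\mathbb Q$ be the law in which $Z$ has the same distribution but the $m$ pieces are independent samples from $\pi_Z$. By the chain rule, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is at most $2wm/(\delta L)$. It is also at least $\mathbb P(V)\log(1/\mathbb Q(V))-1$ for every event $V$. Thus
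\begin{equation}\label{transfer}
\mathbb P(V)\ge c_1\quad\Longrightarrow\quad\mathbb Q(V)\ge q^{-\theta m}.
\end{equation}

\emph{The choice of $w'$.} Define the \emph{level} of a point $x$ to be $-\log(n\,\pi_Z\{y:x\in y\})$. At most $wnq^\epsilon$ points have level below $\epsilon$. Call a piece \emph{heavy} if all its points have level below $\epsilon_0=\delta/2$.

Suppose $\cE$ holds and at least $s=\lceil ct/10\rceil$ pieces are heavy. By (\ref{hyp}), $A$ contains $P\cup S$ for some $s$-set $S$ of points of level below $\delta/2$ with $p(P\cup S)\le p(P)q^{-\delta s+2m}$. Take a union bound over $P$, the rest of $Z$, and $S$, using (\ref{count}). The probability is at most
$$2^n\sum_Pp(P)\cdot q^{2wLm/\delta}\cdot(wq^{\delta/2})^se^n\cdot q^{-\delta s+2m}\le q^{-\delta ct/40+o(n)}=o(1).$$
Given $Z$, the $t-i_0\ge t/2$ other pieces are exchangeable. Conditionally on fewer than $s$ of them being heavy, more than half of $y_1,\dots,y_m$ are heavy with probability at most $2c/5$, by Markov's inequality. So with probability at least $c/2$, the event $\cE$ holds and at least half of $y_1,\dots,y_m$ are not heavy.

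For a piece that is not heavy, one of the $w$ intervals $[\epsilon_{a+1},\epsilon_a)$ contains none of its levels. Choose such an $a$, and give the piece \emph{type} $(a,w')$, where $w'\ge1$ is the number of its points of level at least $\epsilon_a$. There are a fixed type $(a,w')$ and an event $\cE_1\subseteq\cE$, of probability at least $c_1$, on which at least $m/(2w^2)$ of $y_1,\dots,y_m$ have that type. This defines $w'$. For a piece $y$ of this type, let $y^+$ be its set of $w'$ points of level at least $\epsilon_a$.

\emph{Fixing the other points.} Now let $d$ and the assignment be given. For each value of $(Z,y_1,\dots,y_m)$ occurring on $\cE_1$, select one outcome in $\cE_1$ with that value. By (\ref{near}), we can choose an $m'$-set $I\subseteq[m]$ indexing pieces of type $(a,w')$ which lie inside $X$. Put $X_0=X\setminus\bigcup_{i\in I}y_i^+$.

Apply (\ref{transfer}) to this set of values. By averaging under $\mathbb Q$, we may fix $I$, $Z$ and the pieces indexed by $[m]\setminus I$, retaining a set of tuples $(y_i)_{i\in I}$ of $\pi_Z^I$-measure at least $2^{-m}q^{-\theta m}$. The set $X_0$ is the union of three sets: a subset of $P\cup\bigcup_{i\in[m]\setminus I}y_i$, at most $\theta m$ further points, and at most $wm'$ points of level below $\epsilon_{a+1}$. So we may also fix $X_0$, using (\ref{count}), then fix $j$, and then apply Lemma~\ref{add}. With $r=\lfloor q^{\epsilon_a}\rfloor$, we are left with a set $\G$ of tuples of measure at least
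$$q^{-2\theta m-w\epsilon_{a+1}m'-o(n)}\ge r^{-\lambda m'/2}.$$

\emph{A dense code.} Sample an array $(y_{i,l})$, for $i\in I$ and $l\in[r]$, independently from $\pi_Z$. Accept $v\in[r]^I$ if $(y_{i,v_i})_{i\in I}\in\G$ and no other entry of the array meets $\bigcup_iy_{i,v_i}^+$. This union has at most $n$ points, each of level at least $\epsilon_a$, so another entry meets it with probability at most $1/r$. The expected number of accepted words is therefore at least
$$r^{(1-\lambda/2)m'}(1-1/r)^{rm'}>r^{(1-\lambda)m'}.$$
By Theorem~\ref{kl}, some array has accepted words $v,v'$ at distance $j$. The sets $X_1,X_2$ assigned to their tuples satisfy $X_1\setminus X_2=\bigcup_{v_i\ne v_i'}y_{i,v_i}^+$, a set of size $jw'$. Lemma~\ref{add} now gives $d(A_1',A_2'')=d$.
\end{proof}

\section{The size of a code}\label{sec-proof}

\begin{proof}[Proof of Theorem~\ref{sets}]
Put $H=\log|\F|$. We show that $\ell(D(\F))\ge H-10\delta n$, which suffices after rescaling $\delta$. Assume $H\ge10\delta n$. Let
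$$\Delta=\lceil40/\delta^2\rceil,\qquad\beta=\delta^{\Delta+1}/(2\Delta),\qquad c=\delta/4.$$
Take $\theta$ from Proposition~\ref{exact}, small enough for all $w\le\Delta$. Then choose $\gamma$ small, then $\tau$ small, and then $\xi$ from Proposition~\ref{structure}. Constants in $O(\cdot)$ depend only on $\delta$.

\emph{The piece size.} Apply Proposition~\ref{structure} to a typical $A$. The \emph{degree} of $b\in B$ is the number of $e$ with $b\in C_e$. At most $\delta n$ points have degree above $\Delta$. The sets $y(b)=\{e:C_e=\{b\}\}$ are disjoint, and $b\in y(b)$. Let $w\le\Delta$ be the least integer such that at least $\delta n/\Delta$ points $b$ have degree at most $\Delta$ and $|y(b)|=w$. Call these points \emph{candidates}. By the minimality of $w$,
\begin{equation}\label{wmin}
|y(b)|\ge w\quad\text{for all but at most $2\delta n$ points $b\in B$}.
\end{equation}
Fix the most frequent value of $w$, and choose $A$ uniformly among the typical members with that value.

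\emph{The pieces.} Generate the sets $J_i$. Let $i_1$ and $i_2$ be the first indices for which $(1-\nu)^i$ is at most $1-\delta$ and at most $\gamma\delta/(1-\gamma)$, respectively. Put $B'=J_{i_2}$ and $J=J_{i_1}\setminus B'$. Independently, each $b\in B$ lies outside $J$ with probability between $\delta$ and $3\delta/2$. Given $A$ and $J$, the points of $B\setminus J$ lie in $B'$ independently, with a common probability $\gamma+O(\tau)$.

Call a candidate $b$ \emph{isolated} if $b\notin J$ and every $C_e\supsetneq\{b\}$ has a second point outside $J$. This has probability at least $\delta^\Delta$. So with probability at least $\delta^\Delta/2$, there are at least $t=\lfloor\beta n\rfloor$ isolated candidates. We condition on this event, which depends only on $(A,J)$. Each value of $A$ still has probability $O(1/|\F|)$.

Let $B^*$ be a set of $t$ isolated candidates, determined by $(A,J)$. List it as $b_1,\dots,b_t$, with the points of $B'$ first, and in uniformly random order within each of the two groups. Put
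$$y_i=y(b_i),\qquad P=T\bigl(J\cup(B'\setminus B^*)\bigr).$$
Given $A$, $J$ and $B'\setminus B^*$, the order of $B^*$ is uniform. Hence the $y_i$ are disjoint $w$-subsets of $A\setminus P$, exchangeable given $P$. Let $m$, $m'$ and $Y$ be as in Proposition~\ref{exact}.

By the inequalities of Chebyshev and Markov, and since $\tau$ is small, the following all hold with probability at least $1/2$:
\begin{enumerate}
\item[(a)] the conclusion of Proposition~\ref{structure}(ii);
\item[(b)] $|B\setminus J|\le2\delta n$ and $|B'\cap B^*|=m+O(\tau n)$;
\item[(c)] only $O(\gamma^2n)$ points $e$ have $|C_e\setminus J|\ge2$ and $C_e\setminus J\subseteq B'$.
\end{enumerate}
Assume that they do. Since $P\subseteq T(J_{i_1})$ and $B^*\setminus B'\subseteq B\setminus J_{i_1}$, inequality (\ref{fresh}) applied to $S\setminus B'$ gives (\ref{hyp}).

If $e\in T(J_{i_1})\setminus P$, then $C_e$ contains some $b\in B'\cap B^*$. As $b$ is isolated, either $e\in y(b)$ or $e$ is counted in (c). Also $y(b)\subseteq T(J_{i_2})$ for $b\in B'$. Consequently, for $i_1\le i\le i_2$,
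\begin{equation}\label{sandwich}
|T_i\setminus(P\cup Y)|=O((\gamma^2+\tau)n),\qquad|Y\setminus T_i|=O(\tau n).
\end{equation}

\emph{The progression.} The set $T(J_{i_1})\setminus T(J_{i_2})$ contains $y(b)$ for every $b\in J$. By (\ref{wmin}) and (b), it has at least $w(H-7\delta n)$ points. So as $i$ runs from $i_1$ to $i_2$, the numbers $x_i=k-|T_i|$ rise by at least $w(H-7\delta n)-2\tau n$, in steps of at most $\tau n$.

There is a fixed $u$ such that (a)--(c) and $u-\delta n\le x_{i_1}\le u$ hold on an event $\cE$ of probability at least $c$. Apply Proposition~\ref{exact} to obtain $w'\le w$. Let $d$ be any multiple of $w'$ with
$$u\le d-w'm'/2\le u+w(H-9\delta n).$$
For each outcome in $\cE$, choose $i\in[i_1,i_2]$ with $x_i$ within $\tau n$ of $d-w'm'/2$. Apply Corollary~\ref{complete} to $T_i$ with modulus $w'$. The resulting $d(A',A'')$ is a multiple of $w'$ within $2\tau n$ of $d-w'm'/2$.

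Recall that $m=(\gamma\beta+o(1))n$. Since $\gamma$ and then $\tau$ were chosen small, (\ref{sandwich}) gives (\ref{near}), and $j$ lies in $[m'/3,2m'/3]$. Hence $d\in D(\F)$. As $w'\le w$, we have found at least $H-10\delta n$ consecutive multiples of $w'$ in $D(\F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\ell=\ell(D)$. Identify each permutation with its graph in $[n]^2$, and apply Theorem~\ref{sets} with $q=n$. Since $n^\ell\le e^n\ell!$, the upper bound follows.

For the lower bound, assume $\ell\ge1$ and let $D$ contain $ag,\dots,bg$, where $b=a+\ell-1$. A ball of radius $a-1$ in $\Sym(b)$ has at most $\binom b{a-1}(a-1)!=b!/\ell!$ elements. The usual Gilbert--Varshamov argument gives $\ell!$ permutations with all distances in $[a,b]$. Let each of them act simultaneously on $g$ disjoint copies of $[b]$, fixing the other $n-bg$ points. This multiplies every distance by $g$.
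\end{proof}

The first column of exponents in Table~\ref{rates} follows. For its last row, note that $\ell(D)\ge l$ has probability at most $n^2p^l$.

\section{Linear and semidefinite programming}\label{sec-sdp}

In this section, $I$ and $J$ are the identity and all-ones matrices, and $\circ$ is the entrywise product. For a class function $a$ on $\Sym(n)$, let $\widehat a$ be the matrix with entries $a(\phi\psi^{-1})$. The bound $M_{LP}$ is the maximum of $\sum_\phi a(\phi)$ subject to
$$a(\id)=1,\quad a\ge0,\quad\widehat a\succeq0,\quad a(\phi)=0\text{ if }d_H(\phi,\id)\notin D\cup\{0\}.$$
For $M_{SDP}$, one requires in addition a matrix $R$ with
\begin{equation}\label{sdp}
R(\id,\phi)=R(\phi,\phi)=a(\phi),\qquad R\succeq0,\qquad\widehat a-R\succeq0.
\end{equation}
Its entries must lie in $[0,1]$, vanish at distances outside $D\cup\{0\}$, and be invariant under conjugation and inversion. This is the program of \cite[Section 4]{BD}, with the second matrix eliminated by their identity (4.1). Clearly $M_{SDP}\le M_{LP}$.

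It is convenient to work on all of $[n]^n$. Call a matrix $K\succeq0$ indexed by this set \emph{admissible} if $K(u,v)=k_{d_H(u,v)}$, where $k_0=1$, $k_d\ge0$, and $k_d=0$ for $d\notin D\cup\{0\}$. Its \emph{value} is its row sum.

\begin{lemma}\label{hamming}
An admissible matrix of value $x$ restricts to a feasible $\widehat a$ with $\sum_\phi a(\phi)\ge e^{-n}x$. Conversely, some admissible matrix has value $M_{LP}$.
\end{lemma}

\begin{proof}
The first claim follows from $K\succeq xn^{-n}J$ and $n!\ge n^ne^{-n}$. For the second, extend an optimal $\widehat a$ by zeros, average over the isometries of $[n]^n$, and rescale. These operations preserve the ratio of the sum of the entries to the trace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounds}(a)]
Let $K$ be admissible of value $M_{LP}$, and let $W=(I+J)/2$, of order $n$. Then $K'=K\circ W^{\otimes n}$ is admissible, with entries $k_d'=2^{-d}k_d\le1$ and value at least $2^{-n}M_{LP}$. For $U\subseteq[n]$, let $S_U$ be the set of words differing from $\id$ exactly on $U$. Let $K_U'$ be the principal submatrix of $K'$ on $S_U$.

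Form $W_i$ from $W$ by replacing the off-diagonal entries in row and column $i$ by zeros. Then $0\preceq W_i\preceq4W$, because
$$2f^\top W_if=\|f\|^2+f_i^2+\Bigl(\sum_jf_j-f_i\Bigr)^2\le4\|f\|^2+2\Bigl(\sum_jf_j\Bigr)^2.$$
By the Schur product theorem,
\begin{equation}\label{pinch}
\bigoplus_UK_U'=K\circ(W_1\otimes\dots\otimes W_n)\preceq4^nK'.
\end{equation}
If $|U|=d$, then $K_U'$ has order $(n-1)^d$ and constant row sum at least $k_d'(n-2)^d$. Thus $K_U'\succeq k_d'J/8$ for $n\ge3$.

Put $z=8^{-n-1}$ and $K''=(1-z)I+zK'$. Let $a(u)=K''(\id,u)$, which equals $a_U=zk_{|U|}'$ on $S_U$ for $U\ne\emptyset$. Define $R$ to have row and column $a$ at $\id$, and elsewhere to be block diagonal, with blocks
$$R_U=a_U\bigl((1-4^{-n})I+4^{-n}K_U'\bigr),\qquad U\ne\emptyset.$$
We have $R_U\succeq a_U4^{-n}k_{|U|}'J/8=2^na_U^2J$. As there are fewer than $2^n$ blocks, the Cauchy--Schwarz inequality gives $\bigoplus R_U\succeq aa^\top$ away from $\id$. So $R\succeq0$, by taking a Schur complement.

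The matrix $K''-R$ vanishes in the row and column of $\id$. Away from $\id$, (\ref{pinch}) gives $\bigoplus R_U\preceq zI+zK'\preceq K''$. Hence the restrictions of $K''$ and $R$ to $\Sym(n)$ satisfy (\ref{sdp}). The conditions on the entries of $R$ hold by construction. By Lemma~\ref{hamming},
$$M_{SDP}\ge e^{-n}z2^{-n}M_{LP}\ge100^{-n}M_{LP}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounds}(b)]
Delsarte's clique--coclique inequality \cite{Del} states that the values of $M_{LP}$ for $D$ and $[n]\setminus D$ have product at most $n!$. The complement of $D$ is a set of the same kind as $D$. In view of (a), it is therefore enough to prove $M_{LP}\ge(n!)^{1/2-o(1)}$.

Fix $0<\epsilon<1/4$, and put
$$\rho=n^{-1/2+\epsilon},\qquad s=\frac{1-\rho}{n-1},\qquad\sigma=\frac s{\rho-s}.$$
The point of this choice is that $\sigma=o(\rho)$. Let $\omega(0)=n^{\epsilon n}$, and let $\omega$ agree with the indicator of $D$ on $[n]$. Consider the matrix on $[n]^n$ with entry $\omega(d)\rho^{n-d}s^d$ at distance $d$.

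With $z^d$ in place of $\omega(d)$, this matrix is a tensor power. Its eigenspaces do not depend on $z$, and its eigenvalues are $(\rho-s)^jf_j(z)$ for $0\le j\le n$, where
$$f_j(z)=\bigl(\rho+(1-\rho)z\bigr)^{n-j}(1+\sigma-\sigma z)^j=\sum_d\mu_j(d)z^d.$$
So our matrix is positive semidefinite provided that
\begin{equation}\label{eig}
n^{\epsilon n}\mu_j(0)+\sum_{d\in D}\mu_j(d)\ge0\qquad\text{for all }j.
\end{equation}
The first term is always positive. If $n-j\le\epsilon n$, it is at least $n^{\epsilon n/2}$, which exceeds $\sum_d|\mu_j(d)|\le(1+2\sigma)^n$.

Suppose $n-j>\epsilon n$, and write $x=1-\cos\vartheta$. Since $\sigma=o(\rho)$,
$$|f_j(e^{i\vartheta})|^2=\bigl(1-2\rho(1-\rho)x\bigr)^{n-j}\bigl(1+2\sigma(1+\sigma)x\bigr)^j\le e^{-\epsilon\rho nx}.$$
Parseval's identity gives $\sum_d\mu_j(d)^2=O(n^{-1/4})$. In particular, $\sum_{d\ge1}\mu_j(d)=1-o(1)$. For random $D$, Hoeffding's inequality shows that $\sum_{d\in D}\mu_j(d)$ is positive except with probability $\exp(-\Omega(n^{1/4}))$, and we take a union bound over $j$. For periodic $D$ with modulus $g$, the polynomial $f_j$ is $o(1)$ at every $g$th root of unity other than $1$. Each residue class then contributes $1/g+o(1)$ to the sum. In either case (\ref{eig}) holds.

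After normalizing the diagonal, we have an admissible matrix of value
$$1+n^{-\epsilon n}\sum_{d\in D}\binom nd\Bigl(\frac{1-\rho}\rho\Bigr)^d\ge n^{(1/2-2\epsilon-o(1))n}.$$
Here we used $\max D=n-o(n)$, which holds with high probability in the random case. Apply Lemma~\ref{hamming} and let $\epsilon$ tend to zero.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{main} shows that the inequality $M(n,D)\,M(n,[n]\setminus D)\le n!$ is seldom close to equality. If the left side is $(n!)^{1-o(1)}$, then $D$ differs in $o(n)$ elements from an initial or a final interval of $[n]$. Indeed, the two longest progressions have lengths with $\ell+\ell'\ge n-o(n)$. If either length is $o(n)$, the claim is clear. If both are linear in $n$, their differences $g,g'$ are bounded. Having no common term, the progressions span intervals that overlap in fewer than $gg'$ integers. So $g\ell+g'\ell'\le n+O(1)$, and $g=g'=1$.

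Our argument gives no useful estimate for the factor $(n!)^{o(1)}$. We do not know whether $M(n,D)\le C^n\ell(D)!$ for an absolute constant $C$. We also do not know whether Theorem~\ref{sets} holds for all $q\ge q_0(\delta)$.

Finally, Theorem~\ref{bounds} concerns the program (\ref{sdp}). That program can be strengthened, as in Schrijver's bound for binary codes \cite{Sch}, by identifying the variables of a triple viewed from each of its three points. Our matrix $R$ need not respect these identifications. It would be interesting to know whether they lower the exponent $1/2$ in Table~\ref{rates}.

\end{document}
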